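# On Weighted Sign Covariance Matrices with Estimated Weights in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**: The weighted sign covariance matrix combines spatial signs with affine invariant weights computed from the same sample. Its existing limit theory is for fixed dimension. For elliptical data, we prove a central limit theorem in which the dimension $p$ may depend on the sample size $n$ in any way. The weights need only be within $o_P(p/\sqrt n)$ of population weights in root mean square. When $n=o(p^2)$ this holds for all bounded affine invariant weights, even discontinuous or inconsistent ones. Under mild conditions it holds for half-space, Mahalanobis and projection depth as soon as $p\to\infty$. We derive limit laws for principal components and show that the rate $p/\sqrt n$ is sharp. In fixed dimension, the previously stated asymptotic variance needs a correction, which we supply.

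**Keywords**: Multivariate sign, Data depth, Principal component analysis, High dimension

## 1 Introduction

The *spatial sign* of $x\in\mathbb R^p$ about a center $\mu$ is $S(x;\mu)=(x-\mu)/|x-\mu|$, with $S(\mu;\mu)=0$. Write $\mathbb S(x;\mu)=S(x;\mu)S(x;\mu)^T$. For elliptical data, the mean of this matrix has the population principal components as its eigenvectors (Taskinen et al., 2012). To recover information that signs discard, Majumdar and Chatterjee (2019) give each observation a bounded weight $W_i=W(X_i,\mathbb F_n)$, derived from its depth in the empirical distribution $\mathbb F_n$. Their *weighted sign covariance matrix* is $\hat\Sigma(\hat\mu)$, where $\hat\mu$ estimates $\mu$ and
$$
\hat\Sigma(t)=\frac1n\sum_{i=1}^n W_i^2\,\mathbb S(X_i;t).
$$

Their main result, Theorem 3.3, states that for fixed $p$ this matrix is asymptotically normal about $\tilde\Sigma=\mathbb E W^2(X,\mathbb F)\mathbb S(X;\mu)$, with covariance
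$$
V_W=\mathbb V\big[W^2(X,\mathbb F)\operatorname{vec}\mathbb S(X;\mu)\big].\tag{1}
$$
This is the covariance one would have if the weights were known. Their Theorem 3.4 gives the corresponding limits for eigenvalues and eigenvectors. They assume uniformly convergent weights that are smooth under contamination, a finite fourth inverse moment and a root-$n$ consistent center. They leave growing dimension as future work. All our references are to the 2019 arXiv version.

The closest other work is that of Zuo and Cui (2005) on depth weighted covariance matrices, Lopuhaä (1999) on reweighted estimators, and Raymaekers and Rousseeuw (2019) on signs with Euclidean radial weights. All of it is for fixed $p$. In growing dimension, Li et al. (2022) and Wang et al. (2026) prove spectral limit theorems for unweighted signs. Xu et al. (2026) allow estimated weights in a one-step Tyler estimator for factor models, using sample splitting and a precision matrix estimate with error $o_P(n^{-1/4})$. We know of no limit theorem in growing dimension for sample depth weights, or for general weights computed from the same data.

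We show that the effect of estimating the weights is governed by $\sqrt n\,\delta_n/p$, where $\delta_n$ is their root mean square error. If this quantity tends to zero, the weights can be treated as known. No condition on $p$, on the scatter matrix or on the tails is needed for this. Since $\delta_n$ is bounded, the result covers *every* bounded affine invariant weighting rule when $n=o(p^2)$, provided the average weight does not vanish. Examples are hard rejection by outlyingness, ranks of depths, and membership of the minimum covariance determinant subset.

Section 2 contains finite sample identities and bounds. Section 3 presents the central limit theorem and its consequences for principal components. We verify the conditions for standard weights and centers in Section 4. Section 5 shows that the threshold is sharp, and that (1) is in general incorrect for sample weights in fixed dimension. The lemmas are proved in the supplementary material.

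We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. The identity matrix is $\mathbb I$, and $\mathbb V$ denotes variance. The letter $K$ denotes an absolute constant that may change from line to line.

## 2 Invariant weights

The observations are independent copies of
$$
X=\mu+\Gamma\Lambda^{1/2}Z,\qquad Z=RU .
$$
Here $p\ge2$, $U$ is uniform on the unit sphere of $\mathbb R^p$, and $R>0$ is independent of $U$. The scatter matrix $\Sigma=\Gamma\Lambda\Gamma^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, orthonormal eigenvectors $\gamma_k$, and *effective rank* $r=\operatorname{tr}\Sigma/\lambda_1$. All of these, and the law of $R$, may depend on $n$. By sign symmetry,
$$
\Sigma_S:=\mathbb E\,\mathbb S(X;\mu)=\sum_k\theta_k\gamma_k\gamma_k^T,\qquad \theta_k=\mathbb E s_k^2,\quad s_k=\gamma_k^TS(X;\mu).
$$

Let $\mathcal G$ be the $\sigma$-field of events that are unchanged when $(Z_1,\dots,Z_n)$ is replaced by $(OZ_1,\dots,OZ_n)$, for any $O\in SO(p)$. Conditional expectation given $\mathcal G$ is averaging over $O$ with respect to Haar measure. Put
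$$
a_i=W_i^2,\qquad m_1=\frac1n\sum_i a_i,\qquad m_2=\frac1n\sum_i a_i^2 .
$$
Our standing assumption is:

**(A1)** *Bounded invariant weights*: each $a_i$ is $\mathcal G$-measurable and lies in $[0,1]$.

A rotation of the $Z_i$ is an affine transformation of the $X_i$. Hence any bounded affine invariant functions of the sample satisfy (A1) after scaling. The next result shows that, for even functions of the directions, such weights behave almost like constants.

**Theorem 2.1.** *Let $d_1,\dots,d_n\in[-1,1]$ be $\mathcal G$-measurable, with $n^{-1}\sum d_i^2\le\delta^2$ for a constant $\delta\in(0,1]$. Let $f$ be a square integrable function from the sphere to a Euclidean space, with $\mathbb Ef(U)=0$. Put $F=n^{-1/2}\sum d_if(U_i)$ and $\eta=\delta\sqrt n/p$.*

*(a) $\mathbb E[F\mid\mathcal G]=0$.*

*(b) If $f$ is even, then*
$$
\mathbb E\Big|\mathbb E\big[|F|^2\mid\mathcal G\big]-\frac1n\sum_i d_i^2\;\mathbb E|f|^2\Big|\le32(\eta+\eta^2)\,\mathbb E|f|^2 .
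$$

*(c) If $\mathbb ER^{-2}<\infty$, then*
$$
\mathbb E\Big|\frac1n\sum_i \frac{d_if(U_i)}{R_i}\Big|^2\le\Big(\frac9n+\frac{2\delta^2}p\Big)\mathbb ER^{-2}\;\mathbb E|f|^2 .
$$

The proof uses a bound on Gram matrices. For spherical harmonics, Ghorbani et al. (2021, Proposition 3) prove a related bound in operator norm, with a subpolynomial loss in the range of $n$. We avoid that loss by testing only against bounded vectors.

**Lemma 2.2.** *Let $y_1,\dots,y_n$ be i.i.d. in $\mathbb R^N$ with $\mathbb Ey_1y_1^T=s^2\mathbb I/N$. Let $\delta\in(0,1]$, $\zeta=\delta\sqrt{n/N}$ and $\mathcal D=\{d\in[-1,1]^n:\sum d_i^2\le n\delta^2\}$.*

*(a) $\mathbb E\sup_{\mathcal D}|\sum d_iy_i|^2\le ns^2(9+2\zeta^2)$.*

*(b) If $|y_1|=1$ almost surely, then $\mathbb E\sup_{\mathcal D}\big||\sum d_iy_i|^2-\sum d_i^2\big|\le16n(\zeta+\zeta^2)$.*

*Proof of Theorem 2.1.* Part (a) holds because $Ou$ is uniform on the sphere for every unit vector $u$.

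Let $N_l$ be the dimension of the space of real spherical harmonics of degree $l$. It is nondecreasing in $l$, with $N_1=p$ and $N_2=(p-1)(p+2)/2\ge p^2/2$. Let $Y_l(u)\in\mathbb R^{N_l}$ list an orthonormal basis of this space, divided by $\sqrt{N_l}$. Then $\mathbb EY_lY_l^T=\mathbb I/N_l$, and $|Y_l(u)|=1$ by the addition theorem.

Expand $f=\sum_{l\ge1}f_l$ in harmonics. The spaces of harmonics are inequivalent irreducible representations of $SO(p)$. Schur orthogonality, applied to each coordinate of $f$, therefore gives
$$
\int\Big|\sum_i c_if(Ou_i)\Big|^2dO=\sum_{l\ge1}\mathbb E|f_l|^2\,\Big|\sum_i c_iY_l(u_i)\Big|^2\tag{2}
$$
for all real $c_i$ and unit vectors $u_i$.

For (b), take $c_i=d_i$. Only degrees $l\ge2$ occur, and Lemma 2.2(b) applies to each with $\zeta\le\sqrt2\eta$. For (c), take $c_i=d_i/R_i$, which is $\mathcal G$-measurable. Apply Lemma 2.2(a) to $y_i=Y_l(U_i)/R_i$, using $N_l\ge p$. ∎

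Take $d_i=a_i$, $\delta=1$ and $f(U)=\mathbb S(X;\mu)-\Sigma_S$. Then for all $n$ and $p$, and all weights satisfying (A1),
$$
\mathbb E[\hat\Sigma(\mu)\mid\mathcal G]=m_1\Sigma_S,\qquad \mathbb E|\hat\Sigma(\mu)-m_1\Sigma_S|_F^2\le\frac{17}n+\frac{48}{p^2}.
$$
The first identity extends Theorem 3.1 of Majumdar and Chatterjee (2019) from population weights to sample weights. It identifies $m_1\Sigma_S$ as the natural centering. The observed factor $m_1$ affects neither eigenvectors nor ratios of eigenvalues.

## 3 Asymptotic normality in arbitrary dimension

### 3.1 The weighted sign covariance matrix

We use three further conditions, as $n\to\infty$.

**(A2)** *Nonvanishing weights*: $1/m_1=O_P(1)$.

**(A3)** *Accuracy relative to dimension*: for some nonrandom function $b=b_n$ with values in $[0,1]$,
$$
\delta_n:=\Big[\frac1n\sum_i\{a_i-b(R_i)\}^2\Big]^{1/2}=o_P\big(p/\sqrt n\big).
$$

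**(A4)** *Center*: either $\hat\mu=\mu$, or $\kappa^2:=\mathbb E|X-\mu|^{-2}<\infty$ and $r\sqrt n\,\kappa^2|\hat\mu-\mu|^2=o_P(1)$.

Condition (A3) is automatic when $n=o(p^2)$. For a fixed distribution, (A4) asks only for a second inverse moment and the rate $o_P(n^{-1/4})$.

**Theorem 3.1.** *Assume (A1)–(A4). Let $C=C_n$ be nonrandom symmetric matrices with $|C|_F\le1$. Put*
$$
T_n=r\sqrt{n/m_2}\;\operatorname{tr}\big[C\{\hat\Sigma(\hat\mu)-m_1\Sigma_S\}\big],\qquad \sigma_n^2=r^2\,\mathbb V\operatorname{tr}[C\,\mathbb S(X;\mu)].
$$
*Then $\sigma_n\le K$, and for every real $t$,*
$$
\mathbb E\big[e^{\mathrm itT_n}\mid R_1,\dots,R_n\big]-e^{-t^2\sigma_n^2/2}\to0\quad\text{in probability.}
$$
*In particular, $T_n\Rightarrow N(0,\sigma^2)$ if $\sigma_n\to\sigma$. When $n=o(p^2)$, the conclusion also holds conditionally on $\mathcal G$.*

Joint limits follow by linearity in $C$. For a fixed distribution and population weights $a_i=b(R_i)$, the variable $\sqrt n(m_1-\mathbb Eb(R))$ is a function of the radii. It is therefore asymptotically independent of $T_n$, and adding its contribution recovers (1).

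The proof needs three lemmas. The first bounds moments uniformly in $\Sigma$.

**Lemma 3.2.** *Let $S=S(X;\mu)$, $|v|=1$ and $|C|_F\le1$, and scale $\Sigma$ to have trace one. Then*
$$
r^4\,\mathbb E(S^TCS-\operatorname{tr}C\Sigma)^4\le K,\qquad \mathbb E(v^TS)^2\le\frac Kr,\qquad \mathbb E\frac{(v^TS)^2}{|X-\mu|^2}\le\frac{K\kappa^2}r .
$$
*Also $\theta_j-\theta_k\ge(\lambda_j-\lambda_k)/3$ for $j<k$.*

The second removes the estimated center.

**Lemma 3.3.** *Assume (A1), (A4) and $\delta_n=O_P(p/\sqrt n)$. Put $D=\hat\Sigma(\hat\mu)-\hat\Sigma(\mu)$. For $C$ as in Theorem 3.1,*
$$
r\sqrt n\operatorname{tr}(CD)=o_P(1),\qquad r|D|_F=o_P\big(\sqrt{r/n}\big).
$$

The third is a second order Poincaré inequality on $SO(p)$. The idea is due to Chatterjee (2009) in the Gaussian setting. See Meckes (2008) and Fulman and Röllin (2011) for Stein's method on the orthogonal group. For $\alpha=(j,k)$ with $j<k$, put $E_\alpha=e_je_k^T-e_ke_j^T$ and
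$$
\partial_\alpha F(O)=\frac d{ds}F(e^{sE_\alpha}O)\Big|_{s=0},\qquad \nabla F=(\partial_\alpha F)_\alpha .
$$

**Lemma 3.4.** *Let $p\ge3$, and let $F$ be smooth on $SO(p)$ with mean zero under Haar measure. Suppose that $\|(\partial_\alpha\partial_\beta F)_{\alpha,\beta}\|\le H$ everywhere, and put $J^2=\mathbb E|\nabla F|^2/(p-1)$. For all real $t$ and all $s>0$,*
$$
\big|\mathbb Ee^{\mathrm itF}-e^{-t^2\mathbb VF/2}\big|\le t^2\Big(\frac{sJH}{p-1}+e^{-s}J^2\Big).
$$

*Proof of Theorem 3.1.* By Lemma 3.3 and $m_2\ge m_1^2$, we may take $\hat\mu=\mu$. We may also take $\mu=0$, $\Gamma=\mathbb I$ and $\operatorname{tr}\Lambda=1$. Write $x=\sqrt p\,u$ and set
$$
A=r\{\Lambda^{1/2}C\Lambda^{1/2}-\operatorname{tr}(C\Lambda)\Lambda\},\qquad f(u)=\frac{x^TAx}{x^T\Lambda x}.\tag{3}
$$
Then $\operatorname{tr}A=0$ and $|A|_F\le1+r|\Lambda|_F^2\le2$. Moreover,
$$
T_n=F/\sqrt{m_2},\qquad F=n^{-1/2}\sum_ia_i\{f(U_i)-\mathbb Ef\}.
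$$
We have $\mathbb Vf=\sigma_n^2$, and $\mathbb Ef^4\le K$ by Lemma 3.2. By passing to subsequences, it suffices to treat two cases.

*Case 1: $p=O(\sqrt n)$.* Choose constants $\delta=o(p/\sqrt n)$ with $\mathbb P(\delta_n\le\delta)\to1$. Then $\delta\to0$. Apply Theorem 2.1(b) to $d_i=\{a_i-b(R_i)\}1_{\{\delta_n\le\delta\}}$. It shows that replacing $a_i$ by $b(R_i)$ changes $F$ by $o_P(1)$. The same replacement changes $m_2$ by at most $2\delta_n$.

Given the radii, the new sum has independent centered terms and variance $\sigma_n^2n^{-1}\sum b(R_i)^2$. The third absolute moments of its terms add up to $O(n^{-1/2})$. Lyapunov's bound and (A2) give the result.

*Case 2: $n=o(p^2)$.* Here we use only the randomness of the common rotation.

We first smooth $f$. Let $\chi_k:\mathbb R^3\to[0,1]$ be smooth, equal to one on $[-k,k]\times[1/k,k]\times[0,k]$, and compactly supported in $\mathbb R\times(0,\infty)\times\mathbb R$. For $x\in\mathbb R^p$ put
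$$
h_k(x)=\frac{x^TAx}{x^T\Lambda x}\,\chi_k\big(x^TAx,\;x^T\Lambda x,\;|Ax|^2\big),\qquad f_k(u)=h_k(\sqrt p\,u).
$$
The three quadratic forms have Hessians of norm at most 8. Their gradients are bounded on the support of the cutoff, because $|\Lambda x|^2\le x^T\Lambda x$ and $|A^2x|\le2|Ax|$. So $h_k$ is smooth and even, and its gradient and Hessian have norms at most a constant $L_k$ depending only on $k$.

For $x=\sqrt p\,U$ we have $\mathbb E(x^TAx)^2\le8$, $\mathbb Ex^T\Lambda x=1$ and $\mathbb E|Ax|^2\le4$. Write $U=\xi/|\xi|$ with $\xi$ standard normal. Since $\mathbb E e^{-s\xi^T\Lambda\xi}\le(1+2s)^{-1/2}$,
$$
\mathbb P(x^T\Lambda x<1/k)\le\mathbb P(|\xi|^2>p\sqrt k)+\mathbb P(\xi^T\Lambda\xi<k^{-1/2})\le k^{-1/2}+e(1+2\sqrt k)^{-1/2}.
$$
Thus the cutoff equals one with probability tending to one as $k\to\infty$, uniformly in $n$. As $\mathbb Ef^4\le K$, it follows that
$$
\epsilon_k:=\sup_n\{\mathbb E(f-f_k)^2\}^{1/2}\to0 .
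$$
Define $F_k$ like $F$, with $f_k$ in place of $f$. Theorem 2.1(b), with $\delta=1$, gives
$$
\limsup_n\mathbb E(F-F_k)^2\le\epsilon_k^2,\qquad \big|\mathbb V(F_k\mid\mathcal G)-m_2\sigma_n^2\big|\le K\epsilon_k+o_P(1).\tag{4}
$$

Now fix the data and put $x_i=\sqrt p\,U_i$. The conditional law of $F_k$ is that of
$$
F_k(O)=n^{-1/2}\sum_ia_i\{h_k(Ox_i)-\mathbb Ef_k\}
$$
under Haar measure. We bound the quantities $J$ and $H$ of Lemma 3.4 for this function.

The operator $\sum_\alpha\partial_\alpha^2$ acts on functions of $Ou$ as the spherical Laplacian. Hence, as in (2),
$$
(p-1)J^2=\sum_{l\ge2}l(l+p-2)\,\mathbb E(f_k)_l^2\;\frac1n\Big|\sum_ia_iY_l(U_i)\Big|^2 .
$$
By Lemma 2.2(b), the last factor has expectation at most $1+o(1)$, uniformly in $l$. The sum $\sum_ll(l+p-2)\mathbb E(f_k)_l^2$ is the mean squared spherical gradient of $f_k$, which is at most $pL_k^2$. Thus $J=O_P(1)$.

Let $B$ and $B'$ be combinations of the $E_\alpha$ with unit coefficient vectors, so that $|B|_F=|B'|_F=\sqrt2$. With $y_i=Ox_i$, the corresponding second derivative of $F_k$ is
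$$
n^{-1/2}\sum_ia_i\big\{(B'y_i)^Th_k''(y_i)By_i+h_k'(y_i)^TBB'y_i\big\}.
$$
Put $\nu^2=\|\sum x_ix_i^T\|$. Then $\sum|My_i|^2\le\nu^2|M|_F^2$ for every matrix $M$. By Cauchy–Schwarz we may take $H=2L_k(\nu^2/\sqrt n+\nu)$. The $x_i$ are isotropic and uniformly sub-Gaussian, so $\nu^2=O_P(n+p)$ (Vershynin, 2012, Theorem 5.39). Since $n=o(p^2)$, we obtain $H/p=o_P(1)$.

Apply Lemma 3.4 at the point $t/\sqrt{m_2}$, which is $\mathcal G$-measurable and $O_P(1)$. Letting $n\to\infty$ and then $s\to\infty$ gives
$$
\mathbb E\big[e^{\mathrm itF_k/\sqrt{m_2}}\mid\mathcal G\big]-\exp\{-t^2\,\mathbb V(F_k\mid\mathcal G)/(2m_2)\}=o_P(1).
$$
Use (4) and let $k\to\infty$. This proves the assertion conditionally on $\mathcal G$. The radii are $\mathcal G$-measurable, so it also holds conditionally on them. ∎

### 3.2 Eigenvalues and eigenvectors

Let $\hat\theta_1\ge\dots\ge\hat\theta_p$ be the eigenvalues of $\hat\Sigma(\hat\mu)/m_1$. Let $\hat\gamma_j$ be corresponding unit eigenvectors with $\hat\gamma_j^T\gamma_j\ge0$. Call an index $j=j_n$ *separated* if $\min_{k\ne j}|\lambda_j-\lambda_k|\ge c\lambda_1$ for a fixed $c>0$. For such $j$ and $k\ne j$, put $\omega_{jk}=\mathbb E(s_j^2s_k^2)/(\theta_j-\theta_k)^2$.

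**Theorem 3.5.** *Assume (A1)–(A4) and $r=o(\sqrt n)$. For separated $j$ and nonrandom unit vectors $v$, define*
$$
G_j(v)=m_1\sqrt{n/m_2}\;v^T(\hat\gamma_j-\gamma_j),\qquad \ell_j=m_1\sqrt{n/m_2}\;r(\hat\theta_j-\theta_j).
$$
*The joint characteristic function of any fixed number of these variables differs by $o(1)$ from that of a centered normal vector with covariances*
$$
\begin{aligned}
\operatorname{Cov}(G_j(v),G_j(w))&=\sum_{k\ne j}\omega_{jk}(v^T\gamma_k)(w^T\gamma_k),\\
\operatorname{Cov}(G_j(v),G_k(w))&=-\omega_{jk}(v^T\gamma_k)(w^T\gamma_j)\quad(j\ne k),\\
\operatorname{Cov}(\ell_j,\ell_k)&=r^2\{\mathbb E(s_j^2s_k^2)-\theta_j\theta_k\},\\
\operatorname{Cov}(G_j(v),\ell_k)&=0 .
\end{aligned}
$$

*Proof of Theorem 3.5.* Put $\Delta=\hat\Sigma(\hat\mu)/m_1-\Sigma_S$ and $\zeta=\sqrt{r/n}$. Split $a_i$ into $b(R_i)$ and $a_i-b(R_i)$. Treat the first part by independence, and the second by Theorem 2.1(b), truncated as in Case 1 above. This gives
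$$
\Big|\frac1n\sum_ia_if(U_i)\Big|^2=O_P(\mathbb E|f|^2/n)
$$
for every sequence of even centered functions $f$. Take $f=\mathbb S-\Sigma_S$ and $f=(\mathbb S-\Sigma_S)v$, and use Lemmas 3.2 and 3.3. For nonrandom unit $v$ we get
$$
r\|\Delta\|=o_P(1),\qquad r|\Delta v|=O_P(\zeta).\tag{5}
$$

By Lemma 3.2, $\theta_j$ is at least $c/(3r)$ from every other $\theta_k$. So the matrix $M_j=\sum_{k\ne j}(\theta_j-\theta_k)^{-1}\gamma_k\gamma_k^T$ has norm at most $3r/c$. By Weyl's inequality, with probability tending to one, all $\hat\theta_k$ with $k\ne j$ are at least $c/(6r)$ from $\theta_j$.

Since $(\Sigma_S+\Delta-\theta_j\mathbb I)\gamma_j=\Delta\gamma_j$, the component of $\gamma_j$ orthogonal to $\hat\gamma_j$ then has norm at most $6r|\Delta\gamma_j|/c$. Hence $z=\hat\gamma_j-\gamma_j$ satisfies $|z|=O_P(\zeta)$. Also $\gamma_j^Tz=-|z|^2/2$.

Multiply the equation $(\theta_j\mathbb I-\Sigma_S)\hat\gamma_j=\Delta\hat\gamma_j-(\hat\theta_j-\theta_j)\hat\gamma_j$ by $\gamma_j^T$ and by $v^TM_j$. This gives
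$$
\begin{aligned}
(\hat\theta_j-\theta_j)(1-|z|^2/2)&=\gamma_j^T\Delta\gamma_j+(\Delta\gamma_j)^Tz,\\
v^Tz+(v^T\gamma_j)|z|^2/2&=v^TM_j\Delta\gamma_j+(\Delta M_jv)^Tz-(\hat\theta_j-\theta_j)v^TM_jz .
\end{aligned}
$$
By (5), applied to the nonrandom vectors $\gamma_j$ and $M_jv$,
$$
r(\hat\theta_j-\theta_j)=r\gamma_j^T\Delta\gamma_j+O_P(\zeta^2),\qquad v^Tz=v^TM_j\Delta\gamma_j+O_P(\zeta^2).
$$
Here $\sqrt n\,\zeta^2\to0$. Each leading term has the form $r\operatorname{tr}(C\Delta)$ with $|C|_F$ bounded, so Theorem 3.1 applies to their linear combinations.

The covariances are those of $rs_j^2$ and $\sum_{k\ne j}(v^T\gamma_k)s_js_k/(\theta_j-\theta_k)$. They take the stated form because the law of $(s_1,\dots,s_p)$ is invariant under sign changes. ∎

These covariances do not involve the weights. Comparing with $W_i\equiv1$ gives the following.

**Corollary 3.6.** *Under the conditions of Theorem 3.5, suppose that $m_1^2/m_2\to\varrho$ in probability. Consider any coordinate $v^T\hat\gamma_j$ with nonzero limiting variance. Its asymptotic efficiency relative to the unweighted sign estimator is $\varrho\le1$.*

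At an elliptical law, a first order gain from weighting can therefore occur only where (A3) fails. In particular, there is none when $n=o(p^2)$.

## 4 Examples of weights and centers

Let $HD(x,\mathbb F)$ be the half-space depth. Let $M(x,\mathbb F)$ be the Mahalanobis distance based on the mean and covariance. Let
$$
P(x,\mathbb F)=\sup_{|u|=1}\frac{|u^Tx-\operatorname{med}(u^TX)|}{\operatorname{MAD}(u^TX)}
$$
be the projection outlyingness. If a sample version is undefined or infinite, set the weight to one. Write $Z_{(1)}$ for the first coordinate of $Z$.

**Proposition 4.1.** *Let $p\to\infty$ at any rate. Let $\psi=\psi_n$ take values in $[0,1]$ and have Lipschitz constant $L_n=o(\sqrt p)$. Then (A1) and (A3) hold in each of these cases:*

*(i) $W_i=\psi(HD(X_i,\mathbb F_n))$.*

*(ii) $W_i=\psi(\log\{1+M(X_i,\mathbb F_n)\})$, where $\mathbb ER^2=p$ and $\mathbb ER^4=O(p^2)$.*

*(iii) $W_i=\psi(\log\{1+P(X_i,\mathbb F_n)\})$, where the density of $Z_{(1)}/\operatorname{MAD}(Z_{(1)})$ is bounded away from zero on $[-2,2]$, uniformly in $n$.*

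Up to scale, the three weights of Majumdar and Chatterjee (2019) are $1-HD$, $M^2/(1+M^2)$ and $P/(1+P)$. All three are covered, with bounded $L_n$.

*Proof of Proposition 4.1.* Affine invariance gives (A1). As (A3) is automatic when $n=o(p^2)$, we may assume that $p=O(\sqrt n)$. Work with the $Z_i$, put $\zeta=\sqrt{p/n}$, and let $b(R)$ be the squared population weight. It suffices to show that the argument of $\psi$ has root mean square error $O_P(\zeta)$, since then $\sqrt n\,\delta_n/p=O_P(L_n/\sqrt p)$.

(i) Half-spaces have VC dimension $p+1$. So their empirical probabilities have uniform error $O_P(\zeta)$, and the same holds for the depth.

(ii) Let $\bar Z$ and $\hat V$ be the sample mean and covariance. Second moments give $|\bar Z|=O_P(\zeta)$ and $|\hat V-\mathbb I|_F=O_P(p/\sqrt n)$. In particular $\|\hat V\|=O_P(1)$.

By the Paley–Zygmund inequality, a fixed fraction of the observations have $R_i^2\ge p/2$, with probability tending to one. Their directions are i.i.d. uniform, so their average of $pU_iU_i^T$ tends to $\mathbb I$ in operator norm. Hence $\|\hat V^{-1}\|=O_P(1)$, and $B=\hat V^{-1/2}-\mathbb I$ satisfies $|B|_F=O_P(p/\sqrt n)$. Uniformly in $i$,
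$$
\Big|\log\frac{1+M(X_i,\mathbb F_n)}{1+R_i}\Big|\le|\hat V^{-1/2}\bar Z|+\big|\log|\hat V^{-1/2}U_i|\big|\le O_P(\zeta)+O_P(1)|BU_i| .
$$
Finally, $n^{-1}\sum|BU_i|^2\le|B|_F^2\,\|n^{-1}\sum U_iU_i^T\|=O_P(\zeta^2)$.

(iii) Scale so that $\operatorname{MAD}(Z_{(1)})=1$. The population outlyingness is then $|z|$. By the half-space bound and the density condition, there is $\epsilon=O_P(\zeta)$ such that, with probability tending to one, all projected sample medians lie in $[-\epsilon,\epsilon]$ and all projected sample MADs lie in $[1-\epsilon,1+\epsilon]$. The sample outlyingness of $z$ then lies between $(|z|-\epsilon)_+/(1+\epsilon)$ and $(|z|+\epsilon)/(1-\epsilon)$. So $\log(1+P)$ has uniform error $O_P(\zeta)$. ∎

When $r=o(\sqrt n)$, condition (A4) holds for any center with $\kappa|\hat\mu-\mu|=O_P(n^{-1/2})$. The sample mean has this rate if $\kappa^2\mathbb E|X-\mu|^2$ is bounded. For heavy tails one can use the spatial median. We record the usual convexity bound for it in a dimension-free form.

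**Lemma 4.2.** *Suppose that $\kappa<\infty$ and that $\Psi=\mathbb E[\{\mathbb I-\mathbb S(X;\mu)\}/|X-\mu|]$ has smallest eigenvalue at least $c\kappa$, for a fixed $c>0$. Then the sample spatial median satisfies $\kappa|\hat\mu-\mu|=O_P(n^{-1/2})$.*

**Remark.** For $p\ge n-1$, affine invariant weights are nonrandom on samples in general position (Tyler, 2010). The range in which Theorem 3.1 covers arbitrary, genuinely data dependent affine invariant weights is thus $\sqrt n\ll p<n-1$.

## 5 The effect of estimated weights at the threshold

### 5.1 Sharpness in growing dimension

The next result shows that $o_P$ cannot be replaced by $O_P$ in (A3). Taking $p$ of order $\sqrt n$, it also shows that the condition $n=o(p^2)$ for arbitrary weights cannot be relaxed to $n=O(p^2)$.

**Theorem 5.1.** *Let $X\sim N(0,\mathbb I)$, $\hat\mu=0$ and $p\to\infty$. Suppose that $\epsilon_n=cp/\sqrt n\to\epsilon\in[0,1)$ for a constant $c>0$. Put*
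$$
g_{ij}=(X_i-\bar X)^T\hat V^{-1}(X_j-\bar X),\qquad a_i=\tfrac12\{1+\epsilon_n\cos(g_{i1}/\sqrt{g_{11}})\}.
$$
*For large $n$ these weights are affine invariant and satisfy (A1), (A2) and $\delta_n\le cp/(2\sqrt n)$. For $C=(e_1e_2^T+e_2e_1^T)/2$ we have $\sigma_n\to1$, but*
$$
T_n\Rightarrow \xi_0+\frac c{2\sqrt{em}}\,\xi_1\xi_2,\qquad m=\tfrac14\mathbb E(1+\epsilon\cos \xi_0)^2,
$$
*where the $\xi_j$ are independent standard normal variables. This limit is not normal.*

*Proof of Theorem 5.1.* The claims about the weights hold with $b=1/2$. Here $r=p$ and $T_n=(nm_2)^{-1/2}\sum a_if(U_i)$ with $f(u)=pu_1u_2$, so $\sigma_n^2=p/(p+2)$.

We have $\|\hat V-\mathbb I\|=o_P(1)$ and $|\bar Z|=o_P(1)$. Therefore $\hat v=\hat V^{-1}(Z_1-\bar Z)/\sqrt{g_{11}}$ satisfies $|\hat v-U_1|=o_P(1)$, and
$$
\frac1n\sum_i\big(g_{i1}/\sqrt{g_{11}}-Z_i^TU_1\big)^2\le2\|\hat V\|\,|\hat v-U_1|^2+2|\bar Z|^2=o_P(1).
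$$
The $\mathcal G$-measurable weights $a_i^\circ=\{1+\epsilon_n\cos(Z_i^TU_1)\}/2$ thus differ from $a_i$ by $o_P(\epsilon_n)$ in root mean square. By Theorem 2.1(b), we may use them instead. Then $m_2\to m$ in probability, and the term $i=1$ is negligible.

Given $U_1=v$, the remaining terms are i.i.d. With $x=\sqrt p\,U$, symmetry about the axis $v$ gives
$$
\mathbb E[\cos(Z^Tv)xx^T]=\alpha_p\mathbb I+\beta_pvv^T,\qquad \beta_p\to\mathbb E[(\xi_0^2-1)\cos \xi_0]=-e^{-1/2}.
$$
So the conditional mean of $n^{-1/2}\sum_{i\ge2}a_i^\circ f(U_i)$ is $\{1+o(1)\}(c/2)\beta_p\,pv_1v_2$. Also $pv_1v_2\Rightarrow \xi_1\xi_2$.

As $v_1,v_2\to0$, the vector $(Z^Tv,x_1,x_2)$ tends to a standard normal vector, with all moments bounded. The conditional variance of the sum therefore tends to $m$, and Lyapunov's theorem gives the stated limit. Its characteristic function is $e^{-t^2/2}\{1+c^2t^2/(4em)\}^{-1/2}$, which is not that of a normal law. ∎

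### 5.2 Fixed dimension

For fixed $p$, sample depths typically have error of exact order $n^{-1/2}$, which is again the boundary of (A3). The limit is then normal, but contains an extra term. This mechanism is known for other weighted estimators (Lopuhaä, 1999; Zuo and Cui, 2005). The latter paper discusses linear expansions of half-space and projection depth of the kind assumed below.

**Proposition 5.2.** *Fix $p$ and the distribution, and assume (A1) and (A4). Let $b$ take values in $[0,1]$, and let $k$ satisfy $\mathbb Ek(Z_1,Z_2)^2<\infty$ and $\mathbb Ek(z,Z)=0$ for all $z$. Suppose that*
$$
\sum_i\Big\{a_i-b(R_i)-\frac1n\sum_{j\ne i}k(Z_i,Z_j)\Big\}^2=o_P(1).\tag{6}
$$
*Put $\tilde\Sigma=\mathbb Eb(R)\,\Sigma_S$ and $\Phi(y)=\mathbb E[k(Z,y)\mathbb S(X;\mu)]$. Then $\sqrt n\operatorname{vec}\{\hat\Sigma(\hat\mu)-\tilde\Sigma\}$ is asymptotically centered normal, with covariance*
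$$
\mathbb V\operatorname{vec}\{b(R)\mathbb S(X;\mu)+\Phi(Z)\}.
$$

*Proof of Proposition 5.2.* By (6), $\delta_n=O_P(n^{-1/2})$, so Lemma 3.3 removes $\hat\mu$. By Cauchy–Schwarz, the remainder in (6) contributes $o_P(1)$. The kernel $k(Z_i,Z_j)\mathbb S(X_i;\mu)-\Phi(Z_j)$ has conditional mean zero given either argument. Its sum over $i\ne j$, divided by $n^{3/2}$, therefore has second moment $O(1/n)$. What remains is
$$
n^{-1/2}\sum_i\{b(R_i)\mathbb S(X_i;\mu)-\tilde\Sigma+\Phi(Z_i)\}+o_P(1).\qquad∎
$$

**Example.** Let $X\sim N(0,\mathbb I)$ with $p\ge5$, $\hat\mu=\bar X$ and $W=M^2/(1+M^2)$. All conditions of Theorem 3.3 of Majumdar and Chatterjee (2019) hold. For their smoothness condition, note that placing mass $\epsilon$ at $x$ multiplies $W(x,\mathbb F)$ by exactly $1-\epsilon$.

Put $\beta(s)=s^2/(1+s)^2$. The map $(t,V)\mapsto\beta((z-t)^TV^{-1}(z-t))$ has bounded first and second derivatives near $(0,\mathbb I)$, uniformly in $z$. Taylor's theorem gives (6), with
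$$
b(R)=\beta(R^2),\qquad k(z,y)=-\beta'(|z|^2)\{2z^Ty+(z^Ty)^2-|z|^2\}.
$$
Thus $\Phi_{12}(y)=-\tau y_1y_2$, where $\tau=2\mathbb E[R^2\beta'(R^2)]/\{p(p+2)\}>0$. The true limiting variance of the $(1,2)$ entry, minus the value given by (1), is
$$
\frac{\mathbb E\{\beta(R^2)-\tau R^2\}^2-\mathbb E\beta(R^2)^2}{p(p+2)}=\frac{2\tau\,\mathbb E[R^2\{\beta'(R^2)-\beta(R^2)\}]}{p(p+2)}.
$$
Integration by parts for the $\chi^2_p$ law gives $\mathbb E[R^2\beta]=p\,\mathbb E\beta+2\mathbb E[R^2\beta']$. The difference is therefore strictly negative, and (1) does not hold for these sample weights.

## 6 Conclusions

For elliptical data, invariance reduces the effect of errors in the weights by a factor of order $p$. As a result, the limit law for known weights holds for the standard depth weights once $p\to\infty$. It holds for all nonvanishing bounded invariant weights once $p/\sqrt n\to\infty$, and this threshold is sharp. In fixed dimension it needs the correction in Proposition 5.2.

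Our eigenvector theorem places no bound on $p$, but requires effective rank $o(\sqrt n)$. It does not cover effective rank proportional to $n$, where spectral limit theorems are available for unweighted signs.

## Supplementary material

Throughout, we take $\mu=0$, $\Gamma=\mathbb I$ and $\operatorname{tr}\Lambda=1$, so that $\lambda_1=1/r$.

### A Moments of spatial signs

*Proof of Lemma 3.2.* The three moment bounds are immediate for $r\le20$, since $|S|=1$. Suppose that $r>20$. Write $U=\xi/|\xi|$ with $\xi$ standard normal, and put $Q=\xi^T\Lambda\xi$. By concavity of the logarithm,
$$
\Pi(t):=\mathbb Ee^{-tQ}=\prod_k(1+2t\lambda_k)^{-1/2}\le(1+2t/r)^{-r/2}\le(1+t/10)^{-10}.
$$
Hence $\mathbb EQ^{-8}=\int_0^\infty t^7\Pi(t)\,dt/7!\le K$.

With $A$ as in (3), we have $r(S^TCS-\operatorname{tr}C\Lambda)=\xi^TA\xi/Q$. The numerator is a centered Gaussian quadratic form with variance at most 8, so its eighth moment is at most $K$. Cauchy–Schwarz gives the first bound. The second follows in the same way from $(v^TS)^2=(v^T\Lambda^{1/2}\xi)^2/Q$. For the third, Hölder's inequality gives
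$$
\mathbb E\frac{(v^TS)^2}{|X|^2}=\mathbb ER^{-2}\;\mathbb E\frac{(v^T\Lambda^{1/2}\xi)^2|\xi|^2}{Q^2}\le\frac{Kp}r\,\mathbb ER^{-2},
$$
while Jensen's inequality gives $\kappa^2=\mathbb ER^{-2}\,\mathbb E(U^T\Lambda U)^{-1}\ge p\,\mathbb ER^{-2}$.

For any $r$, writing $1/Q=\int_0^\infty e^{-tQ}dt$ gives the formula $\theta_k=\int_0^\infty\lambda_k(1+2t\lambda_k)^{-1}\Pi(t)\,dt$ of Dürre et al. (2016). Using $1+u\le e^u$ and $\lambda_j+\lambda_k\le1$, we obtain
$$
\theta_j-\theta_k=\int_0^\infty\frac{(\lambda_j-\lambda_k)\Pi(t)\,dt}{(1+2t\lambda_j)(1+2t\lambda_k)}\ge(\lambda_j-\lambda_k)\int_0^\infty e^{-3t}dt .\qquad∎
$$

### B Proofs

*Proof of Lemma 2.2.* Let $I\subseteq\{1,\dots,n\}$, and let $\mathcal V$ be a nonrandom set of vectors of norm at most $\rho$. Let $\varepsilon_i$ be independent random signs. We first show that
$$
\mathbb E\sup_{d\in\mathcal D,\,v\in\mathcal V}\sum_{i\in I}d_iy_i^Tv\le\sqrt n\,\zeta s\rho+2\,\mathbb E\sup_{v\in\mathcal V}\sum_{i\in I}\varepsilon_iy_i^Tv .\tag{7}
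$$
For $\tau>0$, put $\phi(x)=\sup_{|d|\le1}(dx-\tau d^2/2)$. This function is 1-Lipschitz and satisfies $0\le\phi(x)\le x^2/(2\tau)$. The sum on the left of (7) is at most $\tau n\delta^2/2+\sum_{i\in I}\phi(y_i^Tv)$.

The contraction principle states that $\mathbb E\sup_t\sum\varepsilon_i\phi(t_i)\le\mathbb E\sup_t\sum\varepsilon_it_i$ for any bounded set of vectors $t$ (Boucheron et al., 2013, Theorem 11.6). Together with symmetrization, it bounds the left side of (7) by
$$
\frac{\tau n\delta^2}2+\frac{ns^2\rho^2}{2\tau N}+2\,\mathbb E\sup_{v\in\mathcal V}\sum_{i\in I}\varepsilon_iy_i^Tv .
$$
Minimizing over $\tau$ proves (7).

(a) Put $M=\sup_{\mathcal D}|\sum d_iy_i|$. Taking $\mathcal V$ to be the unit ball gives $\mathbb EM\le\sqrt n\,s(\zeta+2)$. Replacing $y_i$ by zero changes $M$ by at most $|y_i|$. So the Efron–Stein inequality gives $\mathbb VM\le ns^2$, and (a) follows.

(b) Here $s=1$. Put $B=\sup_{\mathcal D}|\sum_{i\ne j}d_id_jy_i^Ty_j|$, so that $M^2\le n+B$. We use the standard decoupling of a Gram matrix (Vershynin, 2012, Section 5.5). The sum over $i\ne j$ is four times the average, over all subsets $I$, of the sum over $i\in I$ and $j\notin I$.

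Fix $I$ and condition on $(y_j)_{j\notin I}$. Apply (7) to the symmetric set $\mathcal V=\{\sum_{j\notin I}d_jy_j:d\in\mathcal D\}$, whose radius is at most $M$. After taking the full expectation, the last term of (7) is at most
$$
2\sqrt n\,\delta\Big\{\sum_{j\notin I}\mathbb E\Big(\sum_{i\in I}\varepsilon_iy_i^Ty_j\Big)^2\Big\}^{1/2}=2\sqrt n\,\delta\sqrt{\frac{|I|(n-|I|)}N}\le n\zeta .
$$
Thus $q=\mathbb EB/n$ satisfies
$$
q\le4\zeta(\mathbb EM/\sqrt n+1)\le8\zeta+4\zeta\sqrt q\le8\zeta+8\zeta^2+q/2 .\qquad∎
$$

*Proof of Lemma 3.3.* As in Dürre et al. (2014), we expand in the center and use the fact that the linear term is odd. Put $t=\hat\mu$, so that $\kappa|t|=o_P(r^{-1/2}n^{-1/4})$. For $x\ne0$ and $S=x/|x|$,
$$
\Big|\mathbb S(x;t)-SS^T+\frac{tS^T+St^T-2(S^Tt)SS^T}{|x|}\Big|_F\le\frac{K|t|^2}{|x|^2}.\tag{8}
$$
For $|t|\le|x|/2$ this is Taylor's theorem in the plane spanned by $x$ and $t$. Otherwise the left side is at most $2+4|t|/|x|$, and (8) again holds. The remainders in (8) contribute $O_P(\kappa^2|t|^2)=o_P(1/(r\sqrt n))$ to $|D|_F$, which is negligible in both assertions.

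Let $G$ be a nonrandom vector valued function that is odd and positively homogeneous of degree $-1$. Then $G(X)=f(U)/R$ with $\mathbb Ef=0$. We claim that
$$
\Big|\frac1n\sum_ia_iG(X_i)\Big|^2=O_P(n^{-1/2})\,\mathbb E|G(X)|^2 .\tag{9}
$$
The part with coefficients $b(R_i)$ has second moment at most $\mathbb E|G|^2/n$. For the other part, take $\delta=\min(1,Lp/\sqrt n)$, with $L$ so large that $\mathbb P(\delta_n>\delta)$ is small. Apply Theorem 2.1(c) to $d_i=\{a_i-b(R_i)\}1_{\{\delta_n\le\delta\}}$. Since $\delta^2/p\le L/\sqrt n$, (9) follows.

Apply (9) to $S/|x|$ and to $S^{\otimes3}/|x|$, each of which has second moment $\kappa^2$. The linear part of $D$ then has Frobenius norm $O_P(\kappa|t|n^{-1/4})=o_P((rn)^{-1/2})$. This proves the second assertion.

The linear part of $\operatorname{tr}(CD)$ is $-2t^Tn^{-1}\sum a_iG(X_i)$, where $G(x)=(\mathbb I-SS^T)CS/|x|$. Applying Lemma 3.2 to the eigenvectors of $C$ gives $\mathbb E|G|^2\le K\kappa^2/r$. By (9), this part is $O_P(\kappa|t|r^{-1/2}n^{-1/4})=o_P(1/(r\sqrt n))$. ∎

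*Proof of Lemma 3.4.* The operator $\mathcal L=\sum_\alpha\partial_\alpha^2$ is the Casimir operator of $SO(p)$, and it commutes with each $\partial_\alpha$. The eigenvalues of $-\mathcal L$ are $\sum_jk_j(k_j+p-2j)$, where $(k_j)$ ranges over the integer highest weights. Its spectral gap is therefore $\lambda=p-1$. Let $P_u=e^{u\mathcal L}$, and put
$$
q_u=\langle\nabla F,P_u\nabla F\rangle,\qquad \tau=\int_0^\infty q_u\,du .
$$
Since $F=-\int_0^\infty\mathcal LP_uF\,du$, integration by parts gives $\mathbb E[F\phi(F)]=\mathbb E[\tau\phi'(F)]$ for smooth $\phi$. In particular $\mathbb E\tau=\mathbb VF$. The function $\varphi(t)=\mathbb Ee^{\mathrm itF}$ then satisfies $|\varphi'(t)+t\,\mathbb VF\,\varphi(t)|\le|t|\,\mathbb E|\tau-\mathbb E\tau|$. Integrating this inequality gives
$$
|\varphi(t)-e^{-t^2\mathbb VF/2}|\le\tfrac12t^2\,\mathbb E|\tau-\mathbb E\tau| .
$$

We bound $\mathbb E|q_u-\mathbb Eq_u|$ in two ways. First, $P_u$ is an averaging operator that commutes with derivatives, so $|\nabla q_u|\le H(|P_u\nabla F|+|\nabla F|)$. The Poincaré inequality gives $\mathbb Vq_u\le4H^2J^2$, and hence the bound $2HJ$. Second, $\nabla F$ has mean zero, so the spectral gap gives $\mathbb E|q_u|\le e^{-\lambda u}\lambda J^2$, and hence the bound $2e^{-\lambda u}\lambda J^2$.

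Use the first bound for $u\le s/\lambda$ and the second for $u>s/\lambda$. This gives $\mathbb E|\tau-\mathbb E\tau|\le2sHJ/\lambda+2e^{-s}J^2$. ∎

*Proof of Lemma 4.2.* The argument for (8) also gives
$$
\Big||x-t|-|x|+S^Tt-\frac{t^T(\mathbb I-SS^T)t}{2|x|}\Big|\le\frac{K|t|^3}{|x|^2}.
$$
The average of the signs is $O_P(n^{-1/2})$. The sample version of $\Psi$ is within $O_P(\kappa/\sqrt n)$ of $\Psi$ in operator norm, as one sees by treating $1/|X|$ and $SS^T/|X|$ separately. For fixed $L$, uniformly on the sphere $|t|=L/(\kappa\sqrt n)$,
$$
\kappa\sum_i(|X_i-t|-|X_i|)\ge cL^2/2-L\,O_P(1)-o_P(1),
$$
where the $O_P(1)$ term does not depend on $L$. For large $L$, the right side is positive with probability close to one. By convexity, every minimizer then lies inside this sphere. ∎
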